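# REGRET BOUNDS BEYOND LIPSCHITZ CONTINUITY: A PROOF BY SLOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Antonakopoulos, Belmega and Mertikopoulos showed that "follow the regularized leader" (FTRL) and online mirror descent (OMD) have $\mathcal O(\sqrt T)$ regret against convex losses that are Lipschitz for a Riemannian distance, and hence possibly singular. We derive both parts of their theorem from one estimate along a line segment. The argument uses no geodesics, conjugate functions, subdifferential optimality conditions or stability of the iterates. It covers non-closed domains, boundary iterates and noisy gradients.

## 1 INTRODUCTION

Regret bounds for first-order methods usually require the losses to be Lipschitz for a fixed norm. This excludes objectives such as the Poisson likelihood loss, whose gradient blows up at the boundary of its domain. Antonakopoulos et al. [2, Theorem 1] recovered the $\mathcal O(\sqrt T)$ rate for such losses by letting the norm vary from point to point.

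Their proof has three components. A geodesic argument turns the Lipschitz condition into a gradient bound. FTRL is then treated by a be-the-leader lemma and a stability estimate, following [9], while OMD is treated separately through the Fenchel coupling. This prompts the question: *How much of this apparatus does the theorem need?*

**Our approach and contributions.** We track the minimum value of the regularized cumulative loss. The current action minimizes this function, so once a new loss is added, the sum can descend from that action no faster than the new loss does. A strongly convex function that descends slowly from a point is nearly minimized there. Hence the minimum value falls only slightly in each round, and this is the regret bound.

The Lipschitz condition already bounds the rate of descent, or *slope*, so it never has to be converted into a statement about gradients. The proof consists of one lemma and a telescoping sum, and it is the same for both algorithms.

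**Related work.** The simplest earlier analysis beyond Lipschitz continuity that we know is that of Zhou et al. [11], who use the relative Lipschitz condition of Lu [3]. In the present setting, their route has four steps:

1. Convert Riemann–Lipschitz continuity into a Bregman bound on subgradients.
2. Decompose the regret by the strong FTRL lemma of McMahan [4].
3. Use constrained optimality conditions to extract a Bregman divergence between consecutive iterates.
4. Maximize a scalar quadratic.

We keep the quadratic, and the second step reduces to a sum of scalar inequalities. The first and third steps, which carry the analytic work, are replaced by a single convexity inequality. We also dispense with the standing assumptions of [11] that the domain is closed and the regularizer is differentiable on a neighborhood of it. These fail in the singular setting of [2, Examples 3 and 5].

The ingredients of our proof are classical. Tracking the minimum value appears in Nesterov [5], McMahan [4] and Orabona [6, Chapter 7]; see Weibel et al. [10] for a potential-based formulation. The argument closest in shape is the one in [4, 6] that bounds the gap of each round by the squared dual norm of a subgradient. Ours is a derivative-free counterpart, so it needs neither a small subgradient of the loss nor strong convexity at every subgradient of the regularizer. Our lemma is a local-norm version of Polyak's inequality [7], in the slope form of Ambrosio et al. [1, Section 2.4], with segments in place of geodesics. What we add is the observation that this one inequality does the work of all the intermediate results above.

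## 2 PROBLEM SETUP

Let $\mathcal X$ be a nonempty convex subset of $\mathcal V\cong\mathbb R^d$, not necessarily closed or bounded. In round $t=1,\dots,T$, the optimizer selects $X_t\in\mathcal X$ and pays $f_t(X_t)$, where $f_t\colon\mathcal X\to\mathbb R$ is convex. The regret against $p\in\mathcal X$ is
$$\mathrm{Reg}_p(T)=\sum_{t=1}^T\,[f_t(X_t)-f_t(p)].$$

**A note on notation.** We write $\langle v|x\rangle$ for the pairing of $\mathcal V^*$ with $\mathcal V$, and $\operatorname{ri}\mathcal X$ for the relative interior of $\mathcal X$. We use three textbook facts about this set [8, Theorems 6.1, 6.2 and 23.4]. It is nonempty. It contains $(1-\lambda)x+\lambda p$ whenever $x\in\mathcal X$, $p\in\operatorname{ri}\mathcal X$ and $0<\lambda\le1$. Finally, a real-valued convex function on $\mathcal X$ has a subgradient at each of its points.

## 3 RIEMANN–LIPSCHITZ CONTINUITY AND SLOPES

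A *Riemannian metric* $g$ assigns to each $x\in\mathcal X$ a scalar product on $\mathcal V$ that depends continuously on $x$. Denote its norm by $\|\cdot\|_x$ and the dual norm by $\|\cdot\|_{x,*}$. The distance $\operatorname{dist}_g(x,x')$ is the infimum of the lengths $\int\|\dot c(s)\|_{c(s)}\,ds$ of curves $c$ joining $x$ to $x'$ in $\mathcal X$. A function $f$ is *Riemann–Lipschitz continuous* with constant $G$ if
$$|f(x')-f(x)|\le G\operatorname{dist}_g(x,x')\qquad\text{for all }x,x'\in\mathcal X.\tag{RLC}$$

We need only a one-sided, infinitesimal part of this condition.

**Definition 1.** A function $F\colon\mathcal X\to\mathbb R$ has *slope at most $L$ at $x$* if, for each $p\in\mathcal X$,
$$F(x+\lambda(p-x))\ge F(x)-\lambda L\|p-x\|_x-o(\lambda)\qquad\text{as }\lambda\downarrow0.$$

**Example 1.** Under (RLC), $f$ has slope at most $G$ everywhere, because the segment from $x$ to $x+\lambda(p-x)$ has length
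$$\int_0^\lambda\|p-x\|_{x+s(p-x)}\,ds=\lambda\|p-x\|_x+o(\lambda).$$
For differentiable $f$, the condition is also stated in [2] as $\|\operatorname{grad}f(x)\|_x\le G$. This gives the same slope bound by the Cauchy–Schwarz inequality.

**Example 2.** The linear function $\langle v|\cdot\rangle$ has slope at most $\|v\|_{x,*}$ at $x$, by the definition of the dual norm.

## 4 ALGORITHMS

### 4.1 REGULARIZATION

**Definition 2** ([2]). A *Riemannian regularizer* with modulus $K>0$ is a proper, lower semicontinuous convex function $h$ with domain $\mathcal X$, together with a continuous selection of subgradients $\nabla h$ on $\operatorname{dom}\partial h$, such that
$$h(x)\ge h(z)+\langle\nabla h(z)|x-z\rangle+\tfrac K2\|x-z\|_z^2\qquad\text{for all }x\in\mathcal X,\ z\in\operatorname{dom}\partial h.\tag{1}$$

In particular, (1) holds for every $z\in\operatorname{ri}\mathcal X$. The *prox-center* is $x_c=\arg\min h$. As in [2, Remark 3], the Bregman divergence from $x_c$ is taken with the subgradient $0\in\partial h(x_c)$, so that
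$$D(p,x_c)=h(p)-\min h.\tag{2}$$

### 4.2 ALGORITHMS AND FEEDBACK STRUCTURE

Given a step-size $\gamma>0$, the two methods play
$$X_t\in\arg\min_{x\in\mathcal X}\Big\{h(x)+\gamma\sum_{s<t}f_s(x)\Big\},\tag{FTRL}$$
$$X_t\in\arg\min_{x\in\mathcal X}\Big\{h(x)+\gamma\sum_{s<t}\langle v_s|x\rangle\Big\}.\tag{OMD}$$
Both start at $x_c$. The second is the lazy form of mirror descent studied in [2], also called dual averaging. Its gradient estimates satisfy
$$\mathbb E[v_t\mid\mathcal F_t]=\nabla f_t(X_t)\in\partial f_t(X_t),\qquad \mathbb E\big[\|v_t\|_{X_t,*}^2\mid\mathcal F_t\big]\le M_t^2.\tag{3}$$
Here the $M_t$ are constants, and $\mathcal F_t$ is the history before $v_t$ is drawn, which determines $X_t$ and $f_t$.

## 5 ANALYSIS AND RESULTS

### 5.1 REGRET ANALYSIS

**Theorem 1.** *Let $h$ be a Riemannian regularizer with modulus $K$, and let each $f_t$ be convex and satisfy (RLC) with constant $G_t$. Take $\gamma=\alpha/\sqrt T$ with $\alpha>0$, and put $\bar G_T^2=T^{-1}\sum_{t=1}^TG_t^2$ and $\bar M_T^2=T^{-1}\sum_{t=1}^TM_t^2$. Then, for every fixed $p\in\mathcal X$:*

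*a) FTRL satisfies*
$$\mathrm{Reg}_p(T)\le\left[\frac{D(p,x_c)}\alpha+\frac{\alpha\bar G_T^2}{2K}\right]\sqrt T.$$

*b) OMD with feedback (3) satisfies*
$$\mathbb E[\mathrm{Reg}_p(T)]\le\left[\frac{D(p,x_c)}\alpha+\frac{\alpha\bar M_T^2}{2K}\right]\sqrt T.$$

Choosing $p$ to minimize $\sum_tf_t$ gives [2, Theorem 1]. The second term in (a) is a quarter of the one stated there, and matches the constant that Zhou et al. [11] obtain under their assumptions.

*Remark 1.* The convention (2) matters when $x_c$ is a boundary point. Take $\mathcal X=[0,1]$ with the Euclidean metric, $h(x)=x^2/2+3x$, $f_t(x)=-x$, $T=9$ and $\alpha=1$. With exact gradients, both methods stay at $0$ and have regret $9$ against $p=1$. Computing $D(1,0)$ from the one-sided derivative $h'(0)=3$ would give $1/2$, and the bounds would fail even with the constants of [2].

The proof rests on the following estimate.

**Lemma 1.** *Let $F\colon\mathcal X\to\mathbb R$ be such that $F-h$ is convex. If $F$ has slope at most $L$ at $x\in\mathcal X$, then for all $p\in\mathcal X$,*
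$$F(x)-F(p)\le L\|p-x\|_x-\frac K2\|p-x\|_x^2\le\frac{L^2}{2K}.\tag{4}$$

The idea is to apply (1) at a point $z$ between $x$ and $p$. The terms in $\nabla h(z)$ cancel, and the norm at $z$ becomes the norm at $x$ as $z\to x$. We therefore never need a subgradient at $x$, which is why boundary iterates require no special treatment. Lemma 1 is proved in Appendix A, and Theorem 1 in Appendix B.

### 5.2 APPLICATIONS TO STOCHASTIC OPTIMIZATION

The ergodic rate of [2, Theorem 2] follows in the usual way.

**Corollary 1.** *Let $f$ be convex and attain its minimum on $\mathcal X$. Run OMD with $f_t=f$, step-size $\alpha/\sqrt T$ and feedback (3) with $M_t=M$. Then $\bar X_T=T^{-1}\sum_{t=1}^TX_t$ satisfies*
$$\mathbb E[f(\bar X_T)]\le\min f+\left[\frac{D_c}{\alpha}+\frac{\alpha M^2}{2K}\right]\frac1{\sqrt T},\qquad D_c=\inf_{p\in\arg\min f}D(p,x_c).$$

Indeed, Jensen's inequality gives $f(\bar X_T)-f(p)\le\mathrm{Reg}_p(T)/T$. Theorem 1(b) applies because its proof uses (3) but not (RLC), and it remains to take the infimum over $p\in\arg\min f$.

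## 6 CONCLUDING REMARKS

The proof uses less than the theorem assumes. It needs neither the continuity of $\nabla h$ nor that the local norms come from scalar products, so any continuous family of norms will do. For FTRL, the individual losses may even be non-convex, provided that every partial sum $f_1+\dots+f_t$ is convex. The last-iterate result [2, Theorem 3] is a separate statement, which we have not revisited.

## A THE SLOPE INEQUALITY

*Proof of Lemma 1.* First let $p\in\operatorname{ri}\mathcal X$, so that $z=(1-\lambda)x+\lambda p\in\operatorname{ri}\mathcal X$ for $0<\lambda<1$. Apply (1) with base point $z$ to $x$ and to $p$, and average with weights $1-\lambda$ and $\lambda$. The linear terms cancel, leaving
$$h(z)\le(1-\lambda)h(x)+\lambda h(p)-\tfrac K2\lambda(1-\lambda)\|p-x\|_z^2.$$
Since $F-h$ is convex, the same inequality holds for $F$. Together with the slope bound, it gives
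$$F(x)-\lambda L\|p-x\|_x-o(\lambda)\ \le\ F(z)\ \le\ F(x)+\lambda[F(p)-F(x)]-\tfrac K2\lambda(1-\lambda)\|p-x\|_z^2.$$
Cancel $F(x)$, divide by $\lambda$ and let $\lambda\downarrow0$. By continuity of the metric, this is the first inequality in (4).

For arbitrary $p\in\mathcal X$, fix $q\in\operatorname{ri}\mathcal X$ and apply this inequality to $p_\varepsilon=(1-\varepsilon)p+\varepsilon q\in\operatorname{ri}\mathcal X$. Then use $F(p_\varepsilon)\le(1-\varepsilon)F(p)+\varepsilon F(q)$ and let $\varepsilon\downarrow0$.

The second inequality in (4) is $(K\|p-x\|_x-L)^2\ge0$. ∎

## B ANALYSIS OF FTRL AND OMD

*Proof of Theorem 1.* Define
$$\begin{aligned}
\ell_t(x)&=\gamma[f_t(x)-f_t(X_t)], & L_t&=\gamma G_t &&\text{for FTRL},\\
\ell_t(x)&=\gamma\langle v_t|x-X_t\rangle, & L_t&=\gamma\|v_t\|_{X_t,*} &&\text{for OMD}.
\end{aligned}$$
In both cases, $\ell_t$ is convex, vanishes at $X_t$, and has slope at most $L_t$ there (Examples 1 and 2). Put $F_t=h+\ell_1+\dots+\ell_t$ and $m_t=\inf_{\mathcal X}F_t$, so that $m_0=\min h$.

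Since $X_t$ minimizes $F_{t-1}$, we have $F_t\ge m_{t-1}+\ell_t$, with equality at $X_t$. Thus $F_t(X_t)=m_{t-1}$, and $F_t$ has slope at most $L_t$ at $X_t$. Lemma 1 gives
$$m_t\ge m_{t-1}-\frac{L_t^2}{2K}.\tag{5}$$
Summing over $t$, we obtain
$$-\sum_{t=1}^T\ell_t(p)=h(p)-F_T(p)\le h(p)-m_T\le D(p,x_c)+\frac1{2K}\sum_{t=1}^TL_t^2.\tag{6}$$

For FTRL, the left side of (6) equals $\gamma\,\mathrm{Reg}_p(T)$. Dividing by $\gamma=\alpha/\sqrt T$ proves (a).

For OMD, (3) gives $\mathbb E[L_t^2]\le\gamma^2M_t^2$ and
$$\mathbb E[-\ell_t(p)\mid\mathcal F_t]=\gamma\langle\nabla f_t(X_t)|X_t-p\rangle\ge\gamma[f_t(X_t)-f_t(p)].$$
Taking expectations in (6) and dividing by $\gamma$ proves (b), once we check that each $\ell_t(p)$ is integrable.

This follows by induction on $t$. The function $F_{t-1}$ has slope at most $0$ at its minimizer $X_t$, so (4) and (5) give
$$\tfrac K2\|p-X_t\|_{X_t}^2\le F_{t-1}(p)-m_{t-1}\le D(p,x_c)+\sum_{s<t}\Big[\ell_s(p)+\frac{L_s^2}{2K}\Big].$$
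The right side is integrable by the induction hypothesis. Hence $|\ell_t(p)|\le L_t\|p-X_t\|_{X_t}$ is bounded by a product of two square-integrable variables, and is integrable. ∎
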